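# Optimal Worst-Case Communication for Multiplayer Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Multiplayer Multi-Armed Bandit (MMAB) problem with $M$ players, $K$ arms and collision sensing. The DPE algorithm of Proutiere and Wang [1] matches the optimal centralized regret, and its number of rounds with a collision is finite in expectation. We determine how close to bounded this number can be made. Let $m=\min(M,K-M)$, and let $\log^*$ be the iterated logarithm. With positive probability, any policy with polylogarithmic regret has $\Omega(\log(m+1)\log^*T)$ collision rounds by time $T$. We present APE (Audited Parsimonious Exploration), which keeps the optimal regret constant and has $O(\log(m+1)\log^*T)$ collision rounds on every sample path. The optimum is $\log^*T+O(1)$ for two players, and also for any number of players if regret $T^{o(1)}$ is accepted. Our bounds further show that the thinnest possible tail for the total number of collision rounds is the reciprocal of a tower function.

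## 1 Collisions in the Multiplayer MAB problem

There are $M\ge2$ players and $K>M$ arms. Arm $k$ generates independent Bernoulli rewards with mean $\mu_k$. An *instance* is a vector $\mu\in(0,1)^K$ with distinct entries. We denote by $\mu_{(k)}$ its $k$-th largest entry, by $\mathcal M^*$ the set of its $M$ best arms, and by $\Delta=\mu_{(M)}-\mu_{(M+1)}$ its gap.

In round $t$, player $i$ selects an arm $k_i(t)$ using only her own past observations and random bits. If she is alone on this arm, she collects and observes its reward. Otherwise she collects nothing and learns that she has collided. The horizon is unknown. The regret of a policy $\pi$ is
$$
R^\pi_\mu(T)=T\sum_{k\in\mathcal M^*}\mu_k-\sum_{t=1}^T\sum_{i=1}^M\mathbb E_\mu\big[\mu_{k_i(t)}\mathbf 1\{i\text{ does not collide in round }t\}\big].
$$

We assume that the players know $M$ and have distinct ranks $1,\dots,M$, as they do after the initialization phase of [1]. They may also share random bits. These assumptions only strengthen our lower bounds. Ranks are needed for any nontrivial pathwise upper bound, since identical players may make identical choices for arbitrarily long.

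A policy is *uniformly good* if $R^\pi_\mu(T)=o(T^\alpha)$ for all $\mu$ and all $\alpha>0$. By [2], such a policy satisfies
$$
\liminf_{T\to\infty}\frac{R_\mu^\pi(T)}{\log T}\ge C(\mu):=\sum_{k\notin\mathcal M^*}\frac{\mu_{(M)}-\mu_k}{\mathrm{kl}(\mu_k,\mu_{(M)})}.
$$
We call it *asymptotically optimal* if $R^\pi_\mu(T)/\log T\to C(\mu)$ for all $\mu$.

Let $Z(T)$ be the number of rounds up to $T$ in which a collision occurs, and let $Y(T)$ be the number of pulls lost to collisions. DPE is asymptotically optimal and has $\mathbb E_\mu[Z(\infty)]<\infty$ [1]. We ask what can be guaranteed on *every* sample path, as a hard limit on interference would require. Let $\overline Z(T)$ and $\overline Y(T)$ be the largest values that $Z(T)$ and $Y(T)$ take with positive probability. These values do not depend on $\mu$.

Put $m=\min(M,K-M)$. Define $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and $\log^*T=\max\{j:\mathrm{tow}(j)\le T\}$. We say that $X\in\{Z,Y\}$ has *rate at least $c$* if for every $\mu$ there is a $j_0$ such that
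$$
\mathbb P_\mu\big[X(\mathrm{tow}(j+j_0))\ge cj\big]\ge\frac1{\mathrm{tow}(j+j_0)}\qquad\text{for all }j\ge1. \tag{1}
$$
This implies $\overline X(T)\ge c\log^*T-O(1)$. It also bounds the tail of $X(\infty)$ from below.

**Theorem 1.** *Suppose that for every $\mu$, $R^\pi_\mu(T)=O(T^\alpha)$ for some $\alpha<1$. Then $Z$ has rate at least $1$, and $Y$ has rate at least $m/16$. If we only assume $R_\mu^\pi(T)=o(T)$ for every $\mu$, then $\overline Z$ is still unbounded.*

**Theorem 2.** *Suppose that for every $\mu$, $R^\pi_\mu(T)=O(\log^aT)$ for some $a$. Then $Z$ has rate at least $\frac12\log_2m-2$.*

Section 2 presents an asymptotically optimal policy with $\overline Z(T)\le\rho\log^*T$, where
$$
\rho=\lceil\log_2\min(M,2m+1)\rceil\le\log_2m+2 .
$$
The appendix gives a uniformly good policy with $\overline Z(T)\le\log^*T$. The best achievable limits are therefore as follows.

| Class of policies | $\limsup \overline Z(T)/\log^*T$ | $\limsup \overline Y(T)/\log^*T$ |
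|---|---|---|
| Uniformly good | exactly $1$ | $\Theta(m)$ |
| Polylogarithmic regret, or asymptotically optimal | between $\max(1,\frac12\log_2m-2)$ and $\rho$ | $\Theta(m)$ |

The two bounds on $\overline Z$ in the last row coincide for $M=2$. For large $m$ they differ by a factor tending to two, which we leave open.

Collisions serve as messages in SIC-MMAB [3], which has $O(\log T)$ communication phases; see [4] for a survey. In cooperative bandits without collisions, optimal regret requires $\omega(\log\log T)$ communication rounds when these are fixed in advance [5]. In that setting, $O(KM\log(1/\Delta))$ adaptive messages in expectation give order-optimal regret [6]. For a known horizon, collisions can be avoided with high probability at regret $\tilde O(\sqrt T)$ [7].

The closest impossibility result is that of Liu and Sellke [8], who bound the gap-dependent regret of players unable to detect collisions. Our players detect collisions and choose when to communicate. We know of no earlier lower bound on their worst-case number of collisions that grows with $T$.

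## 2 Audited Parsimonious Exploration

As in DPE, the player of rank 1 is the *leader* and does all the learning, and the others are *followers*. The DPE leader announces every change in her set of best empirical arms. The APE leader first checks the change on separate samples, and demands exponentially more evidence for each new announcement. This is affordable because a new announcement is needed only if the previous one was wrong. A two-stage version of this idea, a cheap guess with a rare and expensive correction, appears in [9].

### 2.1 Blocks

Rounds are grouped into blocks of $M$. The leader maintains a list $\ell=(\ell_1,\dots,\ell_M)$ of distinct arms, initially $(1,\dots,M)$. We write $A$ for the set of its entries.

In the $p$-th round of a block, follower $i$ selects $\ell_{i-1}$ if $i\le p$, and $\ell_i$ otherwise. She therefore needs to know only two entries of the list. Together, the followers occupy $A\setminus\{\ell_p\}$.

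The leader can sample any set $P$ of $M$ arms in one block without a collision. In round $p$ she selects $\ell_p$ if $\ell_p\in P$, and otherwise an arm of $P\setminus A$ that she has not yet used in the block. When $A=\mathcal M^*$, the regret of the block is
$$
\delta(P)=\sum_{k\in\mathcal M^*}\mu_k-\sum_{k\in P}\mu_k .
$$

### 2.2 Exploration and audits

The leader runs the DPE leader's rule as a subroutine. At step $b$, the subroutine names two sets of $M$ arms: its best empirical arms $N_b$, and the arms $P_b$ that it pulls in its $b$-th block.

An *audit* consists of $\lceil K/M\rceil$ blocks in which the leader samples all arms and retains the first sample of each. These samples are not given to the subroutine. After $n$ audits, let $\hat\nu_k(n)$ be the average for arm $k$. Let $\hat A_n$ be the set of $M$ arms with the largest averages, with ties broken by index. Let $\gamma_n$ be the difference between the $M$-th and the $(M+1)$-th largest averages. Define
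$$
\varepsilon(n,j)=\sqrt{\frac{\mathrm{tow}(j)+\log(2Kn(n+1))}{2n}} .
$$

> **Algorithm 1: APE (leader).** Set $n=0$ and $j=1$. For step $b=1,2,\dots$:
>
> 1. Sample $P_b$ in one block and return the rewards to the subroutine.
> 2. If $N_b=A$, go to the next step. Otherwise run an audit and set $n\gets n+1$.
> 3. If $\hat A_n\ne A$ and $\gamma_n\ge2\varepsilon(n,j)$, announce $\hat A_n$ as the new set $A$ and set $j\gets j+1$.

### 2.3 Communication phases

To announce a set, the leader forms a new list $\ell'$ in which the retained arms keep their positions. At most $m$ positions change. Let $v_0$ be the leader. Let $v_1<\dots<v_{w-1}$ be the followers for whom at least one of their two entries changes. Then $w\le\min(M,2m+1)\le2^\rho$.

We use a standard doubling broadcast, with each message encoded in the time of one collision. Number the $F$ possible triples $(\ell,\ell',g)$, where $0\le g<\rho$. From the start of the game, blocks are grouped into frames of $F$ blocks, and the $f$-th block of a frame stands for the $f$-th triple.

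The announcement uses the next $\rho$ full frames, indexed by $g=0,\dots,\rho-1$. Consider the first round of block $(\ell,\ell',g)$ in frame $g$. In this round, each $v_e$ with $e<2^g$ and $e+2^g<w$ selects the arm that $\ell$ prescribes for $v_{e+2^g}$. Apart from these moves, everyone follows the old list, with the leader sampling $A$.

A follower who is hit reads $(\ell,\ell',g)$ from the clock. She then knows whom to hit in later frames and when the phase ends. At the end of the phase, all informed players switch to $\ell'$.

An announcement thus causes at most $\rho$ collision rounds and at most $2(w-1)\le4m$ lost pulls. It lasts at most $(\rho+1)F$ blocks. This duration is exponential in $M\log K$, but it only affects the additive constant in the regret.

## 3 Regret and Collision Analysis

**Theorem 3.** *APE is asymptotically optimal. On every sample path and for all $T$,*
$$
Z(T)\le\rho\log^*T,\qquad Y(T)\le4m\log^*T .
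$$
*Moreover, $\mathbb P_\mu[Z(\infty)>\rho j]\le e^{-\mathrm{tow}(j)}$ for all $\mu$ and all $j\ge1$.*

### 3.1 Preliminaries

We need two properties of DPE.

**Lemma 1** ([1, Lemmas 3–5]). *For every $\mu$, the subroutine satisfies*
$$
\mathbb E\big|\{b:N_b\ne\mathcal M^*\}\big|<\infty,\qquad \mathbb E\sum_{b\le T}\delta(P_b)\le(C(\mu)+o(1))\log T .
$$

In APE, the use of each sample is decided before the sample is drawn, and no sampling pull collides. Hence the subroutine has the same law as in [1]. Likewise, the audit samples may be regarded as the initial terms of infinite i.i.d. sequences.

### 3.2 Proof of Theorem 3

Let $G_j$ be the event that $|\hat\nu_k(n)-\mu_k|<\varepsilon(n,j)$ for all $k$ and $n$. These events increase with $j$. Hoeffding's inequality and a union bound give $\mathbb P[G_j^c]\le e^{-\mathrm{tow}(j)}$. Hence $j^*=\min\{j\ge1:G_j\text{ holds}\}$ satisfies
$$
\mathbb P[j^*>j]\le e^{-\mathrm{tow}(j)},\qquad \mathbb E[\mathrm{tow}(j^*)]\le2+\sum_{j\ge1}(2/e)^{\mathrm{tow}(j)}<\infty. \tag{2}
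$$

**Lemma 2.** *There are at most $j^*$ announcements. For some constant $c_\mu$, at most $c_\mu\mathrm{tow}(j^*)$ steps begin with $N_b=\mathcal M^*\ne A$.*

**Proof.** On $G_j$, the inequality $\gamma_n\ge2\varepsilon(n,j)$ implies $\hat A_n=\mathcal M^*$. So every announcement with index at least $j^*$ names $\mathcal M^*$. Consecutive announcements differ, which proves the first claim.

Choose an integer $c_\mu$ such that $4\varepsilon(n,j)\le\Delta$ for all $j$ and all $n\ge c_\mu\mathrm{tow}(j)$. For $n\ge n^*:=c_\mu\mathrm{tow}(j^*)$, we have
$$
\hat A_n=\mathcal M^*,\qquad\gamma_n\ge\Delta-2\varepsilon(n,j^*)\ge2\varepsilon(n,j^*).
$$
If $A\ne\mathcal M^*$ at such an audit, then fewer than $j^*$ announcements have been made. The current index is then at most $j^*$, so $\mathcal M^*$ is announced. If $A=\mathcal M^*$, nothing is announced. Thus $A=\mathcal M^*$ in all steps after the one containing audit $n^*$. Every step with $N_b=\mathcal M^*\ne A$ contains an audit, so there are at most $n^*$ such steps. $\square$

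**Proof of Theorem 3.** Since $\gamma_n\le1$, the $j$-th announcement requires $n\ge2\,\mathrm{tow}(j)$. At most $\log^*T$ announcements therefore start by round $T$, which gives the pathwise bounds. The tail bound follows from Lemma 2 and (2).

Call step $b$ *regular* if it begins with $N_b=A=\mathcal M^*$. A regular step consists of one block and has regret $\delta(P_b)$. The other steps have bounded length. Their expected number is finite by Lemmas 1 and 2 and by (2). Hence
$$
R_\mu^\pi(T)\le\mathbb E\sum_{b\le T}\delta(P_b)+O(1)\le(C(\mu)+o(1))\log T.\qquad\square
$$

**Remark.** The factor $\log^*T$ is entirely due to the unknown horizon. If $T$ is known, replace $\mathrm{tow}(1)$ and $\mathrm{tow}(2)$ by $\sqrt{\log T}$ and $\log T$, and forbid a third announcement. On $G_2$ the proof is unchanged, and the irregular steps cost $O(\sqrt{\log T}+e^{-\sqrt{\log T}}\log T)$ in expectation. The event $G_2^c$ has probability at most $1/T$ and contributes at most $M$. So the constant $C(\mu)$ is attained with $Z(T)\le2\rho$ on every path.

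## 4 Lower Bounds

We show that any history, however unlikely, can be extended to one with more collisions. For Theorem 1, the extension has exponential length and involves $\Omega(m)$ players. These players might all collide in the same round. For Theorem 2, we spread their collisions over $\log_2m-4$ rounds by revealing a change of instance to one player at a time.

### 4.1 Preliminaries

Once the *seed* $\omega$, consisting of all private and shared random bits, is fixed, the policy is deterministic. We extend each player's rule arbitrarily to observation sequences that cannot occur.

A *history* of length $t$ records the selections and observations of all players in the first $t$ rounds. Given the seed, each history consistent with the policy has probability at least $\eta^{Mt}$, where $\eta=\min_k\min(\mu_k,1-\mu_k)$. Our test instances lie in $[1/4,3/4]^K$, where this is at least $4^{-Mt}$.

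A *table* is a binary array $x=(x_k(s))$. A player *reads* $x$ in round $s$ if she is shown $x_k(s)$ when she is alone on arm $k$. At most one player observes a given arm in a given round. So different players may read different tables, and the result is still a valid history.

A round is *bad* for an instance $\lambda$ if the selected arms are not exactly its $M$ best arms. Let $W_\lambda(T)$ count these rounds up to $T$. For a finite family $\Lambda$ of instances, put
$$
W_\omega(T)=\sum_{\lambda\in\Lambda}\mathbb E_\lambda[W_\lambda(T)\mid\omega].
$$
A bad round costs at least the gap, so $\mathbb E[W_\omega(T)]=O(\sum_{\lambda\in\Lambda}R_\lambda^\pi(T))$. Suppose that these regrets are $O(f(T))$, with $f$ positive and increasing. Then $\sum_{n\ge1}W_\omega(2^n)/(n^2f(2^n))$ has finite mean. Since $W_\omega$ is nondecreasing, there are a constant $C$ and a set of seeds of positive probability on which
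$$
W_\omega(T)\le Cf(2T)\log^2T\qquad\text{for all }T\ge2. \tag{3}
$$

**Lemma 3.** *Let $d\in\{1,2\}$, let $\kappa,t_0$ be positive integers, and put $\varphi(t)=2^{\kappa t}$. Suppose that, for a set of seeds of probability $p>0$, every history of length $t\ge t_0$ has an extension of length at most $\varphi^{\circ d}(t)$ in which $X$ increases by at least $c$. Then $X$ has rate at least $c/d$.*

**Proof.** We have $2\kappa\varphi(t)\le2^{2\kappa t}$. If $j_1$ satisfies $2\kappa t_0\le\mathrm{tow}(j_1)$, induction gives $2\kappa\varphi^{\circ n}(t_0)\le\mathrm{tow}(n+j_1)$. After $\lceil j/d\rceil$ extensions, we obtain a history of length at most $\mathrm{tow}(j+j_1+1)$ with $X\ge cj/d$. Such a history occurs with probability at least $p\,\eta^{M\mathrm{tow}(j+j_1+1)}$. This gives (1) for $j_0$ large enough. $\square$

The next lemma limits what players can achieve without colliding. Let $q=\min(M,\lfloor(K-M)/2\rfloor)$, and define
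$$
H=\{1,\dots,M-q\},\qquad Q=\{M+1,\dots,M+2q\},\qquad\mathcal S_q=\{H\cup J:J\subseteq Q,\ |J|=q\}.
$$

**Lemma 4.** *Let $\mathcal S$ be a family of $M$-sets of arms, let $o_1,\dots,o_M$ be maps from $\mathcal S$ to the arms, and let $z\ge0$ be an integer. Assume that:*

*(a) for each $S\in\mathcal S$, we have $o_i(S)\in S$ for all but at most $z$ players;*

*(b) for each $(S_1,\dots,S_M)\in\mathcal S^M$, the arms $o_i(S_i)$ are distinct once at most $z$ players are discarded.*

*If $\mathcal S$ contains all $M$-sets, then $z\ge1$. If $\mathcal S\supseteq\mathcal S_q$ and $m>16$, then $z\ge m/16$.*

**Proof.** For the first claim, suppose that $z=0$. By (b), the ranges of the maps are disjoint. By (a), each range meets every $M$-set, so it contains at least two of the arms $1,\dots,M+1$. This gives $2M\le M+1$, which is false.

For the second claim, take a maximal collection of disjoint pairs of players whose ranges intersect. We can choose the $S_i$ so that the two members of each pair select the same arm. By (b), there are at most $z$ pairs. The unpaired players have disjoint ranges, and at most $M-q$ of these ranges meet $H$. So at least $q-2z$ players have disjoint ranges that miss $H$.

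If $q\ge4z+2$, form two disjoint groups of $z+1$ such players. The ranges of one group cover at most $q$ arms of $Q$. Choose $J\subseteq Q$ of size $q$ avoiding these arms. Then (a) fails for $H\cup J$. Hence $z\ge(q-1)/4\ge(m-3)/8\ge m/16$. $\square$

The first claim is an elementary relative of the three-arm obstruction in [8].

### 4.2 Proof of Theorem 1

Let $\mathcal S$ consist of all $M$-sets. For each $S\in\mathcal S$, fix an instance $\lambda^S\in[1/4,3/4]^K$ whose best arms are $S$. Let $\Lambda$ be the family of these instances.

**Lemma 5.** *Fix a seed, and suppose that $4^{Mt}W_\omega(T)<T-t$. Then every history $h$ of length $t$ has an extension in which at least $\max(1,m/16)$ players collide during $(t,T]$.*

**Proof.** For this seed, $\sum_S\mathbb E_{\lambda^S}[W_{\lambda^S}(T)\mid h]<T-t$. For each $S$, choose a table $x^S$ such that, if everyone reads $x^S$ after $h$, then $W_{\lambda^S}(T)$ is at most its conditional mean. These runs have fewer than $T-t$ bad rounds in total. So some round $t^*\in(t,T]$ is bad in none of them.

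Let $o_i(S)$ be the arm that player $i$ selects in round $t^*$ if, after $h$, she reads $x^S$ and is never told of a collision. For $(S_1,\dots,S_M)\in\mathcal S^M$, consider the extension in which each player $i$ reads $x^{S_i}$. Let $z$ be the largest number of players who collide during $(t,T]$ in any of these extensions.

The players who do not collide select $o_i(S_i)$ in round $t^*$, and their selections are distinct. When all $S_i$ equal $S$, these selections belong to $S$. Lemma 4 applies. $\square$

**Proof of Theorem 1.** By (3), there is a $\beta<1$ such that $W_\omega(T)\le T^\beta$ for all large $T$, uniformly on a set of seeds of positive probability. Take an integer $\kappa\ge(2M+2)/(1-\beta)$ and put $T=2^{\kappa t}$. For large $t$, we have $4^{Mt}W_\omega(T)\le T/4<T-t$. Lemma 5 and Lemma 3 with $d=1$ give both rates.

If the regret is only $o(T)$, Fatou's lemma gives $\liminf_TW_\omega(T)/T=0$ for almost every seed. Lemma 5 then applies to every history, for a suitable $T$. Hence $\mathbb P_\mu[Z(\infty)\ge n]>0$ for all $n$. $\square$

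### 4.3 Proof of Theorem 2

We may assume $m>16$. Let $\mathcal S=\mathcal S_q$, and fix an instance with $1/2>\lambda^0_1>\dots>\lambda^0_K>1/4$. For $S\in\mathcal S$, obtain $\lambda^S$ from $\lambda^0$ by adding $1/4$ to the means of the arms in $S\cap Q$. The best arms of $\lambda^S$ are exactly $S$. Let $\Lambda$ consist of $\lambda^0$ and all the $\lambda^S$.

By (3), there are positive integers $a$ and $T_0$, and a set of seeds of positive probability, on which $W_\omega(T)\le(\log_2T)^a$ for all $T\ge T_0$. Fix such a seed and a history $h$ of length $t$. Below, "$t$ large" depends only on $K,M,a,T_0$. Define
$$
B=M|\mathcal S|^M+1,\qquad L=B^{M+1},\qquad u_0=4^{Mt},\qquad u_{j+1}=u_j^{a+2},\qquad s_j=2^{u_j}.
$$
The intervals $(s_j,s_{j+1}]$, $0\le j<L$, are called *periods*. For $t$ large and all $\lambda\in\Lambda$,
$$
\mathbb E_\lambda[W_\lambda(s_j)\mid h]\le u_0u_j^a\le u_j^{a+1}. \tag{4}
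$$

**Staggered runs.** A *schedule* is a nondecreasing sequence $\tau=(\tau_1,\dots,\tau_M)$ with entries in $\{s_0,\dots,s_L,\infty\}$. Player $i$ is *awake* in round $s$ if $s>\tau_i$, or if she has collided in a round $s'$ with $\tau_1<s'<s$. Otherwise she is *asleep*.

Suppose we are given tables $x^0$ and $(x^S)_{S\in\mathcal S}$, and a vector $\mathbf S=(S_1,\dots,S_M)\in\mathcal S^M$. The run $\mathcal E(\tau,\mathbf S)$ extends $h$ by letting player $i$ read $x^0$ while she is asleep and $x^{S_i}$ while she is awake. It is a *diagonal run for $S$* if all $S_i$ equal $S$. In the *base run*, all $\tau_i$ are infinite.

We first choose tables that work for all schedules at once. Put $D_j=2Lu_j^{a+1}$.

**Lemma 6.** *For $t$ large, there are tables such that the following hold for every $j<L$.*

*(i) The base run has $W_{\lambda^0}(s_j)\le D_j$.*

*(ii) Let $S\in\mathcal S$, and let $\tau$ be a schedule with $\tau_M\le s_j$. Suppose that in the diagonal run for $S$, sleeping players select arms of $Q$ at most $MD_j$ times after round $t$. Then this run has $W_{\lambda^S}(s_{j+1})<s_{j+1}/(2|\mathcal S|)$.*

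**Proof.** Draw the tables independently, $x^0$ from $\lambda^0$ and each $x^S$ from $\lambda^S$. By (4) and Markov's inequality, (i) fails for some $j$ with probability at most $1/2$.

Fix $j,S,\tau$, and compare the law of the diagonal run with $\mathbb P_{\lambda^S}[\,\cdot\mid h]$. Given the past, an observed reward has the same law in both, unless a sleeping player selects an arm of $Q$. In that case the likelihood ratio is at most $3$. Every history of length $s_{j+1}$ that violates (ii) therefore has likelihood ratio at most $3^{MD_j}$. By (4) and Markov's inequality, the probability of a violation is at most
$$
3^{MD_j}\cdot2|\mathcal S|\,u_{j+1}^{a+1}\,2^{-u_{j+1}}.
$$
This tends to zero as $t\to\infty$, because $D_j=O(u_j^{a+1})$ and $u_{j+1}=u_j^{a+2}$. The number of triples $(j,S,\tau)$ does not depend on $t$, so a union bound completes the proof. $\square$

Fix these tables. Let $r$ be the largest number of collision rounds in $(t,s_L]$ over all extensions of $h$. We will prove that
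$$
2^r\ge m/16. \tag{5}
$$
This is clear if $r>M$, so assume $r\le M$.

**Choice of the schedule.** We wake each player at the start of an interval that would otherwise be free of collisions. Let $I_{-1}=(s_0,s_L]$. For $d=0,\dots,M$, proceed as follows.

1. If $d\ge1$, let $\tau_d$ be the left endpoint of $I_{d-1}$.
2. Let $\mathcal E_d(\mathbf S)$ be the run with schedule $(\tau_1,\dots,\tau_d,\infty,\dots,\infty)$. In particular, $\mathcal E_0$ is the base run.
3. Split $I_{d-1}$ into $B$ intervals of $B^{M-d}$ periods each. The runs $\mathcal E_d(\mathbf S)$, $\mathbf S\in\mathcal S^M$, have at most $r|\mathcal S|^M<B$ collision rounds there in total. Let $I_d$ be one of these intervals in which none of the runs has a collision.

The last interval is a single period, say $I_M=(s_j,s_{j+1}]$. Put $\tau_{M+1}=s_j$.

The next lemma bounds how fast a change in one player's input can spread, in the manner of lower bounds for parallel computation [10].

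**Lemma 7.** *For every $\mathbf S$, at most $2^r$ players collide during $(\tau_1,s_{j+1}]$ in $\mathcal E_M(\mathbf S)$.*

**Proof.** Fix $1\le d\le M$, and omit $\mathbf S$ from the notation. The runs $\mathcal E_M$ and $\mathcal E_d$ agree through round $\tau_{d+1}$. The runs $\mathcal E_d$ and $\mathcal E_{d-1}$ agree through round $\tau_d$. Moreover, $\mathcal E_{d-1}$ has no collision in $(\tau_d,\tau_{d+1}]$, since this interval is contained in $I_{d-1}$.

For $\tau_d\le s\le\tau_{d+1}$, let $V_s$ consist of player $d$ and the players who collide during $(\tau_d,s]$ in $\mathcal E_d$. By induction on $s$, a player outside $V_s$ has read the same tables and made the same observations in $\mathcal E_d$ and $\mathcal E_{d-1}$ through round $s$. She therefore selects the same arm in both runs in round $s+1$.

For $s<\tau_{d+1}$, the players outside $V_s$ thus select distinct arms in round $s+1$. Each of them who collides shares her arm with a different member of $V_s$. So $|V_s|$ at most doubles in a collision round, and is unchanged in other rounds.

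Let $r_d$ be the number of collision rounds of $\mathcal E_M$ in $(\tau_d,\tau_{d+1}]$. At most $2^{r_d}$ players collide in this interval, and none do if $r_d=0$. There is no collision in $I_M$. The total number of colliding players is therefore at most
$$
\sum_{d:\,r_d\ge1}2^{r_d}\le2^{\sum_dr_d}\le2^r.\qquad\square
$$

**Proof of Theorem 2.** Consider a diagonal run $\mathcal E_M(S,\dots,S)$. It agrees with the base run through round $\tau_1$. After that round, a player who is still asleep has read only $x^0$ and has seen no collision. The base run has no collision in $(\tau_1,\tau_M]\subseteq I_0$ either. So sleeping players select the same arms as in the base run.

Nobody is asleep after round $\tau_M\le s_j$, and any round in which an arm of $Q$ is selected is bad for $\lambda^0$. By Lemma 6(i), sleeping players select arms of $Q$ at most $MD_j$ times. By Lemma 6(ii), the $|\mathcal S|$ diagonal runs have fewer than $s_{j+1}/2$ bad rounds in total up to $s_{j+1}$. The period $I_M$ contains at least $s_{j+1}/2$ rounds. So some $t^*\in I_M$ is bad in none of these runs.

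Define $o_i(S)$ as the arm that player $i$ selects in round $t^*$ after the following observations. She follows the base run through round $\tau_1$, and is never told of a collision afterwards. She reads $x^0$ through round $\tau_i$, and $x^S$ from then on.

In $\mathcal E_M(\mathbf S)$, the players who do not collide during $(\tau_1,t^*]$ select the arms $o_i(S_i)$ in round $t^*$, and these arms are distinct. In the diagonal run for $S$, they belong to $S$. By Lemma 7, the hypotheses of Lemma 4 hold with $z=2^r$. This proves (5).

Finally, $s_L=2^{2^{\kappa t}}\le\varphi(\varphi(t))$ for $\kappa=2M(a+2)^L$. Lemma 3, with $d=2$ and $c=\log_2m-4$, gives the theorem. $\square$

## Appendix A. A uniformly good policy with $\log^*T$ collision rounds

The following result shows that the rate of $Z$ in Theorem 1 is exact. It also shows that Theorem 2 does not extend to all uniformly good policies.

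**Proposition 1.** *For all $2\le M<K$, there is a policy with $\overline Z(T)\le\log^*T$ and $R^\pi_\mu(T)=O\big(8^{\sqrt{\log_2T}}\big)$ for every $\mu$.*

**Proof.** For each $M$-set $S$, fix a bijection $\sigma_S$ from the players to $S$ such that $\sigma_S(i)=i$ whenever $i\in S\cap\{1,\dots,M\}$. Put $w_j=\mathrm{tow}(j)$. Epoch $j\ge1$ has two parts.

In the first part, the players cycle $w_j^3$ times through all arms, with distinct offsets. Player $i$ then computes her set $S_i$ of $M$ best empirical arms from these samples.

The second part lasts $2^{w_j^2}$ rounds. Player $i$ selects $\sigma_{S_i}(i)$ in its first round. If she collides, she selects arm $i$ for the rest of the epoch. Otherwise she keeps her arm.

In the second part, an arm $i\le M$ can be selected only by player $i$. So no collision occurs after the first round of this part. Epoch $j$ has at most one collision round, and it comes after round $w_j$. Hence $\overline Z(T)\le\log^*T$.

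By Hoeffding's inequality, some $S_i$ differs from $\mathcal M^*$ with probability at most $2MKe^{-w_j^3\Delta^2/2}$. The second parts therefore have total regret at most
$$
\sum_{j\ge1}2M^2K\,2^{w_j^2}e^{-w_j^3\Delta^2/2}<\infty .
$$
If $T$ lies in epoch $j\ge2$, then $T\ge2^{w_{j-1}^2}$. The first parts have then cost $O(w_j^3)=O(8^{w_{j-1}})=O\big(8^{\sqrt{\log_2T}}\big)$. $\square$
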